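# Loss and Recovery of Global Convergence in Multicriteria Bayesian Optimization with Estimated Variance

Claude

*Autonomous unpublished manuscript*

**Abstract** Bayesian global optimization is extended to several objectives by maximizing the expected hypervolume improvement (EHVI), usually with variances estimated by maximum likelihood. We show that this algorithm is not globally convergent, and that the failure survives perturbation of the problem. Evaluations are exact, the domain is a $d$-dimensional box, and correlation parameters are confined to a compact range. For Matérn correlations, and for power exponential correlations with exponents below 2, every initial design admits an open set of smooth problems on which all runs attain an arbitrarily small fraction of the optimal hypervolume. In contrast, with one objective and Matérn smoothness $\nu>\max\{2,d\}$, the same algorithm converges for an open and dense set of smooth objectives. For Matérn correlations and smooth problems with a trade-off, we determine how often a strictly dominated cube is visited in $n$ evaluations: a bounded number of times with maximum likelihood variances, and $\Theta((\log n)^{d/(2\nu)})$ times with fixed variances. Finally, shifting the Pareto front approximation by a cycling margin restores convergence for objectives in the Matérn reproducing kernel Hilbert space. With $m\ge2$ objectives the hypervolume error is then $O((\log n/n)^{\min\{1/(m-1),\,\nu/d\}})$.

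## Introduction

*Bayesian Global Optimization* (BGO) goes back to the work of Mockus and Žilinskas [12]. It models the objective by a Gaussian random field and evaluates where the expected improvement is largest. Since the work of Jones, Schonlau and Welch [9], the parameters of the field are commonly refitted by maximum likelihood after each evaluation. Emmerich, Yang, Deutz, Wang and Fonseca [5] describe the multicriteria generalization of this method, based on the *Expected Hypervolume Improvement* (EHVI), and compute the criterion in optimal time for two objectives. They leave its theoretical properties to further study.

This paper asks whether the generalization is still a global method. With maximum likelihood variances, it is not. Near an isolated minimum of one objective, the available improvements are soon used up, and the search has to look elsewhere. A Pareto front is never used up. After $n$ evaluations it still has a gap whose filling gains a hypervolume that is only polynomially small in $n$. Meanwhile the estimated variance decays like $1/n$, and the predicted chance of a surprise in a dominated region becomes exponentially small. Filling gaps then wins against exploring, forever.

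We prove four results. Theorem 1 establishes the failure on an open set of smooth problems, for correlation functions of finite smoothness. The other three concern Matérn correlations. Theorem 2 gives the exact order of the amount of exploration for every non-increasing variance schedule. Theorem 3 shows that the single criterion algorithm converges for generic smooth objectives if $\nu>\max\{2,d\}$, so that in this range the failure is caused by the second objective. Theorem 4 gives a repair which keeps both the maximum likelihood estimates and the existing algorithms for computing the EHVI.

The paper is organized as follows: sections "Bayesian Global Optimization", "Multicriteria Optimization" and "Expected Hypervolume Improvement" introduce the model, the problems and the algorithm. Section "Loss of Global Convergence" reviews what is known and proves Theorems 1 and 2. Sections "The Single Criterion Case" and "Recovery of Global Convergence" prove Theorems 3 and 4. Section "Example" illustrates the results. Section "Application Notes and Further Reading" discusses their scope, and section "Summary and Outlook" lists open questions.

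## Bayesian Global Optimization

The search space is $\mathscr X=[0,1]^d$, with distances in the maximum norm. The letters $c$ and $C$ denote positive constants that do not depend on the number of evaluations and may change from line to line.

An objective $g$ is modelled by a Gaussian random field with unknown constant mean, variance $s^2$, and a continuous, strictly positive definite correlation function $k$. Given the values of $g$ on a finite set $A$, the prediction at $x$ is normal with mean $\mu(x)$ and standard deviation $s\,p(x)$. Here $\mu$ is the ordinary kriging predictor, and $p^2$ is its mean squared error for unit variance [2, 9]. If $V$ is the correlation matrix of $A$, the maximum likelihood estimate of $s^2$ is $R^2/|A|$, where
$$R^2=\min_\beta\,(g(A)-\beta\mathbf 1)^\top V^{-1}(g(A)-\beta\mathbf 1).$$

Let $H_k$ be the reproducing kernel Hilbert space of $k$ on $\mathscr X$, and put $|g|_k=\inf_\beta\|g-\beta\|_{H_k}$. We use the standard variational description of kriging. The predictor is the interpolant of least seminorm, $R=|\mu|_k$, and $|g-\mu|_k^2+R^2=|g|_k^2$. Moreover
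$$p(x)=\sup\{h(x): |h|_k\le1,\ h=0\text{ on }A\}.$$
Since $|h(u)-h(u')|\le |h|_k\sqrt{2-2k(u,u')}$, it follows for $u,u'\in A$ that
$$|g(x)-\mu(x)|\le|g|_k\,p(x),\qquad \tfrac12|g(u)-g(u')|\le R\le|g|_k,\qquad p(x)\le\sqrt{2-2k(x,u)}.\tag{1}$$

The correlation function may be chosen anew in each iteration, by maximum likelihood or in any other way, from a family $\mathscr K$. We always assume that
$$\omega(\rho):=\sup_{k\in\mathscr K}\ \sup_{|u-u'|\le\rho}\sqrt{2-2k(u,u')}\to0\qquad(\rho\to0),$$
and we write $\|g\|=\max|g|+\sup_{k\in\mathscr K}|g|_k$.

The family is *finitely smooth* if $\|g\|\le C\|g\|_{C^\ell}$ for some integer $\ell\ge1$. This holds when the spectral densities have a common lower bound $c(1+|\xi|)^{-2\ell}$. An example is the family $\exp(-\sum_j\theta_j|u_j-u'_j|^{q_j})$ of [5], with the $\theta_j$ in a compact subset of $(0,\infty)$ and the $q_j$ in a compact subset of $(0,2)$.

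Another example is a *Matérn family*, by which we mean Matérn correlations with a fixed smoothness $\nu>0$ and length scales in a compact subset of $(0,\infty)$. Its norms $\|\cdot\|_{H_k}$ are uniformly equivalent to the norm of the Sobolev space $H=H^{\nu+d/2}(\mathscr X)$ [2]. On functions with a zero, so are the seminorms $|\cdot|_k$. For a Matérn family we therefore have
$$c\,P(x|A)\le p(x)\le C\,P(x|A),\qquad P(x|A):=\sup\{h(x):\|h\|_H\le1,\ h=0\text{ on }A\}.\tag{2}$$
Taking for $h$ a rescaled smooth bump gives
$$P(x|A)\ge c\operatorname{dist}(x,A)^\nu.\tag{3}$$

## Multicriteria Optimization

The components of $f=(f_1,\dots,f_m):\mathscr X\to\mathbb R^m$ are to be minimized. Inequalities between vectors, including strict ones, are meant in every coordinate. A set $Y\subset\mathbb R^m$ dominates the region $D(Y)=\{z: y\le z\text{ for some }y\in Y\}$. For a fixed reference point $r$, the hypervolume indicator and the hypervolume improvement are
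$$hv(Y)=\lambda_m\{z\in D(Y):z\le r\},\qquad I(y,Y)=\lambda_m\big([y,r]\setminus D(Y)\big),$$
where $\lambda_m$ is Lebesgue measure. The optimal hypervolume is $hv(f(\mathscr X))$.

A point $x$ is *stationary* for $f_1$ if $\nabla f_1(x)\cdot(u-x)\ge0$ for all $u\in\mathscr X$.

**Definition 1.** A problem $f\in C^1(\mathscr X,\mathbb R^m)$ has a *trade-off* if its Pareto front contains a vector $y^*<r$ such that no point of $f^{-1}(y^*)$ is stationary for $f_1$.

The condition is mild. It holds whenever $f_1$ has finitely many stationary points and the front has infinitely many points $y<r$. It never holds for $m=1$. The next lemma says that a trade-off is an inexhaustible source of improvements.

**Lemma 1.** *If $f$ has a trade-off, there are $c>0$ and a $C^1$-neighborhood $U$ of $f$ such that*
$$\max_{x\in\mathscr X}I(g(x),Y)\ge c\,n^{-m}$$
*for every $g\in U$, every $n\ge1$, and every $Y\subset g(\mathscr X)$ with at most $n$ elements.*

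*Proof.* Let $f(x^*)=y^*$. The compact sets $S_\eta=\{x:f(x)\le y^*+\eta\mathbf 1\}$ decrease to $f^{-1}(y^*)$ as $\eta\downarrow0$. Fix $\eta>0$ such that $y^*+3\eta\mathbf 1<r$ and the continuous function $x\mapsto\max_u\nabla f_1(x)\cdot(x-u)$ is positive on $S_{3\eta}$.

Put $b=g(x^*)$. If $U$ is small enough, then $b+2\eta\mathbf 1<r$, and each $x$ with $g(x)\le b+2\eta\mathbf 1$ lies in $S_{3\eta}$. By uniform continuity of $\nabla f_1$ there are then $a,L,t_0>0$, independent of $g\in U$, with the following property. For each such $x$ and each $t\in[0,t_0]$, some point $x'=x+t(u-x)\in\mathscr X$ satisfies
$$g_1(x')\le g_1(x)-at,\qquad g_i(x')\le g_i(x)+Lt\quad(i\ge2).\tag{4}$$

If no $y\in Y$ satisfies $y\le b+\eta\mathbf 1$, then $I(b,Y)\ge\eta^m$ and we are done. Otherwise put $\eta_j=\eta+j\eta/n$ and
$$\varphi_j=\min\{y_1: y\in Y,\ y_i\le b_i+\eta_j\text{ for all }i\ge2\},\qquad j=0,\dots,n.$$
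This sequence is non-increasing, is at most $b_1+\eta$, and takes at most $n$ values. Hence $\varphi_j=\varphi_{j+1}$ for some $j<n$.

Let $g(x)\in Y$ attain $\varphi_j$, and apply (4) with $t=\min\{t_0,\eta/(2L)\}/n$. The box
$$(\varphi_j-at,\ \varphi_j)\times\prod_{i\ge2}\Big(b_i+\eta_j+\frac{\eta}{2n},\ b_i+\eta_{j+1}\Big)$$
lies in $[g(x'),r]$. It is disjoint from $D(Y)$ because $\varphi_{j+1}=\varphi_j$. Its volume is at least $cn^{-m}$. $\square$

## Expected Hypervolume Improvement

An *initial design* consists of $n_0\ge2$ distinct points $x^{(1)},\dots,x^{(n_0)}$. We assume throughout that no objective is constant on it, since its estimated variance would otherwise be zero. As in [5], the objectives are modelled by independent fields. The following notation refers to the state after $n\ge n_0$ evaluations.

| Symbol | Description |
|---|---|
| $X_n$, $Y_n$ | Evaluated points and their objective vectors |
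| $\mu_{i,n},\ p_{i,n},\ R_{i,n}$ | Kriging quantities of $f_i$ for the current choice $k_{i,n}\in\mathscr K$ |
| $s_{i,n}^2$ | Variance used for $f_i$ |
| $F_n(x)$ | Vector with independent components $N(\mu_{i,n}(x),s_{i,n}^2p_{i,n}(x)^2)$ |
| $p_n(x)$ | $\max_i p_{i,n}(x)$ |
| $P_n(x)$ | $P(x\mid X_n)$, for a Matérn family |

The variances follow a positive non-increasing *schedule* $(v_n)$: either $s_{i,n}^2=v_nR_{i,n}^2$ throughout, as in [2], or $s_{i,n}^2=v_n$ throughout. Maximum likelihood is the first form with $v_n=1/n$. A fixed variance is the second form with constant $v_n$.

The criterion is
$$\mathrm{EHVI}_n(x,Y)=\mathrm E\,I(F_n(x),Y).$$
In *step* $n$ the algorithm chooses a maximizer $x^{(n+1)}$ of $\mathrm{EHVI}_n(\cdot,Y_n)$. The criterion is continuous, vanishes on $X_n$ and is positive elsewhere, so a maximizer exists and is a new point. A *run* is any sequence obtained in this way, with arbitrary choices of the $k_{i,n}$ and arbitrary tie breaking. It *converges* if $hv(Y_n)\to hv(f(\mathscr X))$.

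Suppose that $\|f_i\|\le B$ for all $i$, where $B\ge1$. Let $\kappa\in(0,1]$ be such that every $f_i$ varies by at least $2\kappa$ on the initial design. By (1),
$$\kappa^2v_n\le s_{i,n}^2\le B^2v_n,\qquad |f_i-\mu_{i,n}|\le Bp_{i,n},\qquad p_{i,n}\le2,\qquad|\mu_{i,n}|\le3B.\tag{5}$$
These bounds, and the next lemma, hold however the points after the initial design were chosen.

**Lemma 2.** *For every finite $Y$ and every $x$, with constants that depend on $f$ only through $B$ and $\kappa$:*

(a) $\mathrm{EHVI}_n(x,Y)\ge c\,e^{-C/v_n}\,I(f(x),Y)$.

(b) *If $I(f(x)-\Delta\mathbf 1,Y)=0$ and $0<p_n(x)\le\Delta/(2B)$, then*
$$\mathrm{EHVI}_n(x,Y)\le C\exp\Big(-\frac{c\,\Delta^2}{v_n\,p_n(x)^2}\Big).$$

(c) $\mathrm{EHVI}_n(x,Y)\le I(f(x),Y)+Cp_n(x)$.

*Proof.* Write $F=F_n(x)$, with components $F_i$, and let $\Phi$ be the standard normal distribution function.

(a) By (5), the event $F\le f(x)$ has probability at least $\Phi(-B/(\kappa\sqrt{v_n}))^m$. On this event $I(F,Y)\ge I(f(x),Y)$. Now use $\Phi(-t)\ge ce^{-t^2}$.

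(b) The improvement vanishes unless $F_i<f_i(x)-\Delta\le\mu_{i,n}(x)-\Delta/2$ for some $i$. This has probability at most $m\exp(-\Delta^2/(8B^2v_np_n(x)^2))$. Also $I(F,Y)\le\prod_i|r_i-F_i|$, whose second moment is bounded by (5). Apply the Cauchy–Schwarz inequality.

(c) The difference $I(F,Y)-I(f(x),Y)$ is at most the volume of $[F,r]\setminus[f(x),r]$, and hence at most $\sum_i|F_i-f_i(x)|\prod_{j\ne i}|r_j-F_j|$. Take expectations, using independence and (5). $\square$

## Loss of Global Convergence

### State of the Art

For one objective and a fixed Matérn prior, Vazquez and Bect [15] proved convergence for all objectives in $H$. Bull [2] obtained rates, and Vazquez and Petit [16] reached the optimal rate $n^{-\nu/d}$.

With estimated parameters, counterexamples were given by Locatelli [11] for Brownian motion and by Bull [2, Theorem 3] for finite smoothness and $v_n=o(1/\log n)$. Bull's example is the closest earlier result. His objective has a plateau on which it is exactly constant, and he points out that this is atypical under the model. That construction does not tell whether failure survives a small perturbation of the objective. We show that the answer depends on the number of objectives.

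For several objectives, hypervolume regret bounds are known for other selection rules, such as random scalarizations [6]. An inconsistency result for a version of the EHVI appears in [1], but it concerns preference feedback. We know of no earlier convergence analysis of the EHVI with estimated variances.

### The Trap

The following lemma says that a clearly dominated point is chosen only if the data leave much uncertainty there.

**Lemma 3.** *Let $f$ have a trade-off and let $\|f_i\|\le B$ for all $i$. If a run chooses a point with $I(f(x^{(n+1)})-\Delta\mathbf 1,Y_n)=0$, where $\Delta>0$, then*
$$p_n(x^{(n+1)})\ge\frac{c\,\Delta}{\sqrt{1+v_n\log n}}.\tag{6}$$
*The same $c$ serves for all problems in the neighborhood of Lemma 1 that admit the same $B$ and $\kappa$.*

*Proof.* Put $p=p_n(x^{(n+1)})$. We may assume $p\le\Delta/(2B)$. Lemmas 1 and 2(a) bound the maximal EHVI from below, and Lemma 2(b) bounds it from above:
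$$c\,n^{-m}e^{-C/v_n}\le C\exp\big(-c\Delta^2/(v_np^2)\big).$$
Taking logarithms gives $\Delta^2/p^2\le C(1+v_n\log n)$. $\square$

**Theorem 1.** *Let $m\ge2$, and let $v_n\log n$ be bounded, as it is for maximum likelihood.*

(a) *Suppose that $f$ has a trade-off and all $\|f_i\|$ are finite. In every run, each accumulation point $a$ satisfies $f(a)\le r$, and no evaluated vector $y$ satisfies $y<f(a)$. In particular, no run is dense if $f(u)<f(u')$ for some $u,u'\in\mathscr X$. If the Jacobian of $f$ has rank $m$ almost everywhere, the closure of every run has Lebesgue measure zero.*

(b) *Suppose that $\mathscr K$ is finitely smooth, with index $\ell$. For every initial design, every reference point and every $\varepsilon>0$, there is a non-empty open set of problems $f\in C^\ell(\mathscr X,\mathbb R^m)$ for which $hv(f(\mathscr X))>0$ and every run satisfies*
$$\sup_n hv(Y_n)\le\varepsilon\,hv(f(\mathscr X)).$$

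*Proof.* (a) If the first assertion fails at $a$, then $I(f(a)-2\Delta\mathbf 1,Y_t)=0$ for some $t$ and some $\Delta>0$. Hence $I(f(x)-\Delta\mathbf 1,Y_n)=0$ for all $n\ge t$ and all $x$ in a neighborhood of $a$. By (1) and (6), every later point chosen in this neighborhood satisfies
$$\omega\big(\operatorname{dist}(x^{(n+1)},X_n)\big)\ge c\Delta.$$
These points keep a fixed positive distance from each other, so there are finitely many of them. This contradicts the choice of $a$.

By continuity, no two accumulation points $u,u'$ satisfy $f(u)<f(u')$, which gives the statement on density. It also follows that the compact image of the set of accumulation points meets every line parallel to $\mathbf 1$ at most once. By Fubini's theorem this image is a null set. Under the rank condition, its preimage is a null set as well.

(b) Choose an interior point $\xi$ outside the initial design. Choose a smooth function $h\ge0$ that vanishes only at $\xi$ and has $h(x^{(1)})>h(x^{(2)})+1$. Define
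$$g^0(x)=r+(h(x)-2)\mathbf 1+(x_1,-x_1,0,\dots,0).$$
The point $\xi$ is the unique minimizer of $g^0_1+g^0_2$. Moreover $g^0(\xi)<r$ and $\nabla g_1^0(\xi)\ne0$. So $g^0$ has a trade-off. It also satisfies $g^0(x^{(2)})<g^0(x^{(1)})$.

Take an open $C^\ell$-ball $U$ around $g^0$, a ball $W\subset\mathscr X$ of radius $\rho$ around $x^{(1)}$, and $\Delta>0$. If they are small enough, Lemma 3 holds uniformly on $U$, and $g(x)-\Delta\mathbf 1\ge g(x^{(2)})$ for all $g\in U$ and $x\in W$. A point chosen in $W$ would then have $c\Delta\le p_n\le\omega(\rho)$. After decreasing $\rho$, this is impossible. Thus no run on any $g\in U$ chooses a point in $W$ after the initial design.

Let $\psi\ge0$ be smooth, supported in $W$, zero on the initial design, and with maximum 1. Consider the open set of problems
$$f=g-M\psi\mathbf 1,\qquad g\in U.$$
The admissible choices in a step depend only on the data. By induction, every run on $f$ is therefore a run on $g$ with the same observed values. Hence $hv(Y_n)\le hv(g(\mathscr X))\le C$, whereas $hv(f(\mathscr X))\ge(M-C)^m$ for $M>C$. Take $M$ large. $\square$

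The last step, which hides a basin in an unvisited region, is classical [14]. The substance of the theorem is that such a region is present for ordinary problems and is stable under perturbation. Being open, the set in (b) contains polynomial problems. It also has positive probability under every distribution with full support in $C^\ell$.

### The Amount of Exploration

From now on $\mathscr K$ is a Matérn family. We need to know how often points of large uncertainty can be evaluated. For $\rho=1$, estimates of the following kind are known from greedy kernel interpolation [19]. We prove a local version.

**Lemma 4.** *Fix $0<\nu'<\nu$. There are $K$ and $C$ such that any $J\ge K$ points $u_1,\dots,u_J$ in a cube of side $\rho$ contained in $\mathscr X$ satisfy*
$$\min_{j\le J}P(u_j\mid\{u_1,\dots,u_{j-1}\})\le C\rho^{\nu'}J^{-\nu/d}.$$

*Proof.* Let $G$ be the Gram matrix in $H^*$ of the evaluation functionals at the $u_j$, with eigenvalues $\gamma_1\ge\dots\ge\gamma_J$. Its determinant is the product of the squares of the $J$ numbers in the minimum.

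Let $D_0$ be the dimension of the space of polynomials of degree less than $\nu+d/2$. On a cube of side $h$, the $L^2$-projection onto this space approximates each $g\in H$ uniformly within $Ch^\nu\|g\|_H$. This is the polynomial approximation theorem of [4], combined with the Sobolev embedding and scaling.

Divide the given cube into $l^d$ equal cubes. All our functionals then lie within $C(\rho/l)^\nu$ of one subspace of dimension at most $D_0l^d$. Therefore
$$\sum_{j>D_0l^d}\gamma_j\le CJ(\rho/l)^{2\nu}.$$
For $j\ge2D_0$, the choice $l=\lfloor(j/(2D_0))^{1/d}\rfloor$ gives $\gamma_j\le CJ\rho^{2\nu}j^{-1-2\nu/d}$. For $j<2D_0$ we use $\gamma_j\le\operatorname{tr}G\le CJ$. With $J!\ge(J/e)^J$ this yields
$$(\det G)^{1/(2J)}\le C\rho^{\nu(1-2D_0/J)}J^{-\nu/d}.$$
Choose $K$ with $\nu(1-2D_0/K)\ge\nu'$. $\square$

Removing points from $A$ can only increase $P(x|A)$. Consequently, in any sequence of evaluations,
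$$\#\{n:P_n(x^{(n+1)})\ge\delta\}\le C(1+\delta^{-d/\nu}).\tag{7}$$

**Theorem 2.** *Let $\mathscr K$ be a Matérn family, let $f\in H^m$, and put $\Lambda_n=1+\max_{n_0\le t\le n}v_t\log t$.*

(a) *In every run, each point of $\mathscr X$ is within distance $C\Lambda_n^{-1/(2\nu)}$ of $X_n$.*

(b) *Suppose that $f$ has a trade-off. Let $Q\subset\mathscr X$ be a closed cube of positive side on which $f>y$, for some vector $y$ evaluated in the run. Then*
$$1+|X_n\cap Q|=\Theta\big(\Lambda_n^{d/(2\nu)}\big).$$

(c) *For $m\ge2$, all runs on all $f\in H^m$ converge if and only if $v_n\log n$ is unbounded.*

*Proof.* (a) Let $t$ be large, and consider the steps $j$ with $t/2\le j\le t$. Their realized improvements sum to at most $hv(f(\mathscr X))$, so at most $t/8$ of these improvements exceed $C/t$. By (7), at most $t/8$ of the steps have $P_j(x^{(j+1)})>Ct^{-\nu/d}$. By Lemma 2(c), one of the remaining steps has
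$$\max_x\mathrm{EHVI}_j(x,Y_j)\le Ct^{-\min\{1,\nu/d\}}.\tag{8}$$

Let $x$ have distance $h>0$ from $X_t$. By (2), (3) and $v_j\ge v_t$, all components of $F_j(x)$ have standard deviation at least $c\sqrt{v_t}\,h^\nu$. With $M=1+B+\max_i|r_i|$, the event $F_j(x)\le-M\mathbf 1$ gives an improvement of at least 1. Since the means are bounded,
$$\mathrm{EHVI}_j(x,Y_j)\ge c\exp\big(-C/(v_th^{2\nu})\big).$$
Comparison with (8) gives $h^{2\nu}\le C/(v_t\log t)$. Now use $X_t\subset X_n$ for $t\le n$. The finitely many small $t$ only affect the constant.

(b) The lower bound follows from (a). For the upper bound, compactness gives $f\ge y+\Delta\mathbf 1$ on $Q$ for some $\Delta>0$. Once $y$ has been evaluated, every step $t<n$ that chooses a point of $Q$ has $P_t(x^{(t+1)})\ge c\Delta\Lambda_n^{-1/2}$, by (2) and (6). Apply (7).

(c) If $\Lambda_n\to\infty$, every run is dense by (a), and it converges because $f$ is continuous. Otherwise Theorem 1(b) applies. $\square$

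A fixed variance thus restores convergence. However, it devotes only $\Theta((\log n)^{d/(2\nu)})$ of the first $n$ evaluations to a cube as in (b).

## The Single Criterion Case

Let $m=1$, with $r$ so large that the EHVI is the ordinary expected improvement. Assume $\nu>2$, so that $H$ embeds compactly in $C^2(\mathscr X)$.

Call $f$ a *Morse function* if, on every closed face of $\mathscr X$ of positive dimension, including $\mathscr X$ itself, the restriction of $f$ has a nonsingular Hessian wherever its gradient vanishes. The condition is open in $C^2$. By Sard's theorem it holds after adding almost any linear function. Morse functions are therefore open and dense in $H$, and in $C^\ell$ for $\ell\ge2$.

**Theorem 3.** *Let $m=1$, let $\mathscr K$ be a Matérn family with $\nu>2$, and let the variance be estimated by maximum likelihood. Let $f\in H$ be a Morse function. Every run is dense in $\mathscr X$, and hence converges, in each of the following cases:*

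(i) *$\nu>d$, and the initial design is any design on which $f$ is not constant.*

(ii) *$d$ is arbitrary, $f$ has a unique global minimizer, this minimizer is interior, and every point of $\mathscr X$ is within distance $h_0$ of the initial design, for a suitable $h_0=h_0(f,\mathscr K)>0$.*

For $\nu>\max\{2,d\}$ and any fixed initial design, the algorithm therefore succeeds on an open dense set of problems with one objective. By Theorem 1(b), it fails on a non-empty open set of problems with two.

### Details of the Proof

Write $y_n=\min Y_n$ and $\mu_n^*=\min\mu_n$, so that $\mu_n^*\le y_n$. Let $\tau_n$ be the maximal expected improvement in step $n$, and put $\sigma_n=s_np_n$. By (2) and (5),
$$cP_n\le\sqrt n\,\sigma_n\le CP_n,\qquad|f-\mu_n|\le CP_n.$$
The $\mu_n$ are bounded in $H$, and hence in $C^2$. The expected improvement $E$ of $N(\mu,\sigma^2)$ over $y$ obeys the elementary bounds
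$$(y-\mu)_+\le E\le(y-\mu)_++\sigma,\qquad E\le\sigma e^{-(\mu-y)^2/(2\sigma^2)}\ \text{ if }\mu\ge y,\qquad E\ge c\sigma\ \text{ if }\mu\le y+\sigma.\tag{9}$$

Suppose that a run is not dense. By (3), some fixed point has $\sigma_n\ge c/\sqrt n$ for all $n$. An improvement of at least 1 has probability at least $e^{-Cn}$ there, so
$$\tau_n\ge e^{-Cn}.\tag{10}$$
From here on, constants may depend on the run. We will contradict (10) by showing that the local improvements are exhausted much faster.

*Step 1: chosen points nearly minimize the predictor.* We claim that
$$\mu_n(x^{(n+1)})\le\mu_n^*+CP_n(x^{(n+1)}).\tag{11}$$
Let $\mu,\sigma$ be the values of $\mu_n,\sigma_n$ at $x^{(n+1)}$. By (9),
$$y_n-\mu_n^*\le\tau_n\le(y_n-\mu)_++\sigma.$$
If $\mu\le y_n$, this gives (11). If $\mu>y_n$, it gives $y_n-\mu_n^*\le\sigma$, while (9) and (10) give $\mu-y_n\le C\sqrt n\,\sigma$. Again (11) follows.

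*Step 2: blocks.* A *block* is a set of consecutive steps, and a *pair* is a block of length two. If a block starts with step $n$, its *uncertainty* is
$$w=\max_{t\text{ in the block}}P_n(x^{(t+1)})>0.$$
A point attaining this maximum is its *witness*. The witnesses of earlier disjoint blocks belong to $X_n$. Fix $\nu'\in(2,\nu)$. By Lemma 4, among $J\ge K$ disjoint blocks with witnesses in a common cube of side $\rho$, one has uncertainty at most
$$C\rho^{\nu'}J^{-\nu/d}.\tag{12}$$

Let $t>n$ belong to a block that starts at $n$ and has uncertainty $w$. Using $P_t\le P_n$ and (11) in steps $t$ and $n$, we get
$$\mu_n^*-Cw\le f(x^{(t+1)})\le\mu_t^*+Cw\le y_t+Cw\le f(x^{(n+1)})+Cw\le\mu_n^*+2Cw.$$
So $f(x^{(n+1)})$, $f(x^{(t+1)})$, $y_t$, $\mu_t^*$ and $\mu_n^*$ all agree up to $O(w)$. In particular,
$$\tau_t\le Cw,\qquad\mu_n(x^{(t+1)})\le\mu_n^*+Cw,\qquad\mu_t(b)\le\mu_t^*+Cw\quad\text{for }b\in\{x^{(n+1)},x^{(t+1)}\}.\tag{13}$$

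*Step 3: pairs of small uncertainty lie near critical points.* Let $Z$ be the finite set consisting of the vertices of $\mathscr X$ and the critical points of the restrictions of $f$ to all faces. We claim that both points $b$ chosen in a pair $\{n,t\}$, $t=n+1$, satisfy
$$\operatorname{dist}(b,Z)\le C\sqrt{tw}.\tag{14}$$

First consider any $x$ with $\mu_t(x)\le\mu_t^*+Cw$. Either $\sigma_t(x)\le\mu_t(x)-y_t\le Cw$, or $c\sigma_t(x)\le\tau_t\le Cw$ by (9). In both cases $P_t(x)\le C\sqrt t\,w$, and so
$$|f(x)-\mu_t^*|\le C\sqrt t\,w.\tag{15}$$
By (13), this applies to $b$.

Suppose that $b\pm\sqrt w\,e_j\in\mathscr X$, where $e_j$ is a coordinate vector. The values of $\mu_t$ at these two points are at least $\mu_t^*$, and their sum is at most $2\mu_t(b)+Cw$ by the $C^2$-bound. So (15) applies to them too. Taylor's formula now gives $|\partial_jf(b)|\le C\sqrt{tw}$.

Every other coordinate of $b$ is within $\sqrt w$ of 0 or 1. Rounding these coordinates moves $b$ to a vertex, or to a point of a face where the gradient along that face is at most $C\sqrt{tw}$. By the Morse condition and compactness, the distance to $Z$ is at most a constant times the norm of that gradient. This proves (14).

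*Step 4: contraction.* Let $N$ be large, and take any collection of disjoint pairs among the steps $N,\dots,2N-1$, each of uncertainty at most $w$. By (14), their witnesses lie in $|Z|$ cubes of side at most $C\sqrt{Nw}$. By (12), for every $J\ge K$, all but at most $|Z|J$ of the pairs have uncertainty at most
$$w'=C(Nw)^{\nu'/2}J^{-\nu/d}.\tag{16}$$
It suffices to find one pair of uncertainty at most $e^{-N^2}$, because (13) then contradicts (10).

*Case (i).* Choose $d/\nu<\alpha<1$ and $J=\lceil N^\alpha\rceil$, so that $NJ^{-\nu/d}\to0$. Start with $\lfloor N/2\rfloor$ disjoint pairs. By (12) with $\rho=1$, all but $J$ of them have uncertainty at most $w=1/(2N)$. Each application of (16) gives $Nw'\le(Nw)^{\nu'/2}$. As $\nu'>2$, the bound falls below $e^{-N^2}$ after $O(\log N)$ applications. Only $O(N^\alpha\log N)$ pairs are discarded on the way, so one remains.

*Case (ii).* The functions $f-\mu_n$ vanish on the initial design and are bounded in $H$, independently of that design. By the compact embedding, they are uniformly small in $C^2$ if $h_0$ is small. The Hessian of $f$ at its minimizer is positive definite. Hence each $\mu_n$ has a minimizer $a_n$ with
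$$\mu_n(x)\ge\mu_n^*+c|x-a_n|^2\qquad(x\in\mathscr X).$$
By (11) and (13), all points chosen in a block of uncertainty $w$ now lie in one cube of side at most $C\sqrt w$.

Take $\lfloor\sqrt N\rfloor$ disjoint blocks of length $\lfloor\sqrt N\rfloor$ among the steps $N,\dots,2N-1$. By (12), one has uncertainty at most $CN^{-\nu/(2d)}$. If a block of uncertainty $w$ is cut into $K$ blocks of equal length, dropping a remainder, one of them has uncertainty at most $Cw^{\nu'/2}$. For any fixed $A$, a bounded number of such cuts produces a block of length at least $c\sqrt N$ and uncertainty at most $N^{-A}$.

Divide this block into pairs. They inherit the bound on the uncertainty. If $A$ is large enough, there is $\eta>0$ such that (16) with $J=K$ gives $w'\le w^{1+\eta}$ whenever $w\le N^{-A}$. After $O(\log N)$ applications the bound is below $e^{-N^2}$, and only $O(\log N)$ pairs have been discarded. $\square$

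## Recovery of Global Convergence

The trap is caused by the endless supply of small gains. We can cut off this supply by counting only gains that exceed a margin. A *step with margin* $\varepsilon$ chooses
$$x^{(n+1)}\in\arg\max_x\mathrm{EHVI}_n(x,\,Y_n-\varepsilon\mathbf 1).\tag{17}$$
The *margin algorithm* proceeds in cycles $l=1,2,\dots$. Cycle $l$ makes one step with each of the margins $2^{-j}$, $0\le j\le\lfloor\log_2l\rfloor$. Translation preserves the order of the points, so for $m=2$ the linear time algorithm of [5] evaluates the criterion in (17) without change.

**Theorem 4.** *Let $m\ge2$, let $\mathscr K$ be a Matérn family, and let the variances be estimated by maximum likelihood. For $f\in H^m$, every run of the margin algorithm satisfies*
$$hv(f(\mathscr X))-hv(Y_n)\le C\Big(\frac{\log n}{n}\Big)^{\min\{1/(m-1),\ \nu/d\}}.$$
*The constant depends on $f$ only through $B$ and $\kappa$. If $d\ge m-1$, no deterministic algorithm satisfies a bound of this kind with a larger exponent.*

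*Proof.* We use twice the following consequence of Fubini's theorem. A subset of a fixed bounded region has volume at most $C\varepsilon$ if it meets each line parallel to $\mathbf 1$ in a set of length $O(\varepsilon)$.

Call the margin $\varepsilon$ *settled* at time $n$ if $f(x)+2\varepsilon\mathbf 1\in D(Y_n)$ for every $x$ with $f(x)+\varepsilon\mathbf 1\le r$. A settled margin stays settled. By the fact just stated, the hypervolume error is then at most $C\varepsilon$.

Consider a step $n$ with an unsettled margin $\varepsilon$, and let $x^*$ violate the definition. The cube $[f(x^*),f(x^*)+\varepsilon\mathbf 1]$ lies below $r$ and is disjoint from $D(Y_n-\varepsilon\mathbf 1)$. Since $\varepsilon\ge1/n$, Lemma 2(a) shows that the maximum in (17) is at least $c\varepsilon^me^{-Cn}\ge e^{-C'n}$.

Put $u=f(x^{(n+1)})$, and distinguish two kinds of such steps.

*First kind: $I(u-\frac\varepsilon2\mathbf 1,Y_n-\varepsilon\mathbf 1)=0$.* Lemma 2(b), with $\Delta=\varepsilon/2$ and $v_n=1/n$, forces $p_n(x^{(n+1)})\ge c\varepsilon$. By (7), there are at most $C\varepsilon^{-d/\nu}$ steps of this kind.

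*Second kind: this improvement is positive.* Then $u<r+\frac\varepsilon2\mathbf 1$ and $u+\frac\varepsilon2\mathbf 1\notin D(Y_n)$. In particular, the cubes of side $\varepsilon/2$ centered at the vectors $u$ of these steps are disjoint. For $\varepsilon=1$ this bounds their number by a constant.

For $\varepsilon<1$, we count only the steps from a time $t$ on at which the margin $2\varepsilon$ is settled. The set
$$D'=D(Y_t)\cup\{z:z\not\le r\}$$
is upward closed, and each of our vectors satisfies $u+4\varepsilon\mathbf 1\in D'$ and $u-\varepsilon\mathbf 1\notin D'$. The cubes therefore lie in a bounded part of
$$\{z:z+5\varepsilon\mathbf 1\in D',\ z-2\varepsilon\mathbf 1\notin D'\}.$$
This part has volume at most $C\varepsilon$, so there are at most $C\varepsilon^{-(m-1)}$ cubes.

Let $a=\max\{m-1,d/\nu\}\ge1$. The margin $2^{-j}$ is used in every cycle from cycle $2^j$ on. Once it is in use and the preceding margin, if any, is settled, it becomes settled within $C2^{ja}$ further cycles. Summing over $j$, it is settled by the end of cycle $C2^{ja}$. For large $n$, the first $n$ evaluations complete at least $cn/\log n$ cycles. This proves the upper bound.

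The lower bounds are standard. For the exponent $1/(m-1)$, take an affine $f<r$ of rank $m-1$ with $\sum_if_i$ constant, and with no component constant on the initial design. A vector $f(x')$ can dominate $f(x)+t\mathbf 1$ only if $|f(x')-f(x)|\le(m-1)t$. For $0\le t\le cn^{-1/(m-1)}$, any $n$ vectors of $f(\mathscr X)$ thus dominate at most half of $f(\mathscr X)+t\mathbf 1$. The error is at least $cn^{-1/(m-1)}$.

For the exponent $\nu/d$ we use a bump, as in [2, Theorem 1]. Take smooth objectives that are constant, minimal and below $r$ on a common subcube, but not constant on the initial design. The first $n$ points of a deterministic algorithm miss a cube of side $cn^{-1/d}$ inside this subcube. Subtract from $f_1$ a bump supported there, of height $cn^{-\nu/d}$ and bounded norm in $H$. The data do not change, and the error becomes at least $cn^{-\nu/d}$. $\square$

## Example

Consider the test problem of [5] with squared distances,
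$$f_1(x)=\|x-\mathbf 1\|_2^2,\qquad f_2(x)=\|x+\mathbf 1\|_2^2,\qquad x\in[-2,2]^2.$$
Take a Matérn family with $\nu=5/2$, a reference point $r>(2,2)$, and an initial design that contains the origin. The Pareto optimal vector $(2,2)$ is attained only at the origin, where $\nabla f_1\ne0$, so there is a trade-off. On the square $Q=[1,2]\times[-2,-1]$ both objectives are at least 4.

- If $f_1$ alone is minimized with maximum likelihood variance, every run is dense, by Theorem 3(i). The same holds for $f_2$.
- If both are minimized together, every run visits $Q$ only finitely often. The Jacobian has rank 2 off the diagonal, so the closure of the run has area zero, by Theorem 1(a).
- If both are minimized with fixed variances, $Q$ receives $\Theta((\log n)^{2/5})$ of the first $n$ evaluations, by Theorem 2(b).

Nothing of value lies in $Q$ here. But a maximum likelihood run would continue unchanged if a far better front were placed in a part of $Q$ that it leaves empty.

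## Application Notes and Further Reading

Theorem 1 shows that a run which keeps filling the gaps of a front gives no evidence that this front is the global one. The proofs of Theorems 1, 2 and 4 remain valid if each step attains only a fixed positive fraction of the maximal criterion value. All results assume exact evaluations, exact arithmetic and no nugget term. They concern objectives that are smoother than the sample paths of the model. They do not say how often the failure occurs within a small budget.

Margins have a long history. Cycles of target values, or several targets at once, are used for one objective by Gutmann [7] and Jones [8]. In multicriteria optimization, additive $\varepsilon$-dominance enters the criterion of [13], and a threshold on the hypervolume improvement enters that of [17]. What Theorem 4 adds is a guarantee with estimated parameters.

For one objective and a fixed prior, there are problems on which a positive fraction of all evaluations stays away from the optimum [10, 18]. This may be compared with the polylogarithmic count in Theorem 2. The device of measuring the uncertainty of a later point in an earlier model, used in Step 2 above, also appears in the analysis of upper confidence bounds in [10]. Further single criterion counterexamples are known for the Gaussian correlation [20] and for Student predictive distributions [3].

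## Summary and Outlook

With maximum likelihood variances and finitely smooth correlations from a compact parameter range, the EHVI algorithm fails on open sets of smooth problems. The reason is that a trade-off always offers another gap to fill. For Matérn smoothness $\nu>\max\{2,d\}$ the single criterion algorithm has no such open set. For Matérn families and objectives in $H$, convergence on all multicriteria problems holds exactly when $v_n\log n$ is unbounded. A cycling margin restores it under maximum likelihood, with an exponent that is optimal among deterministic algorithms when $d\ge m-1$.

Three questions remain open. The first is whether Theorem 3(i) extends to $2<\nu\le d$ for generic objectives. The second is what happens when the correlation parameters are estimated without bounds. The third concerns the Gaussian correlation used in the experiment of [5]: Theorem 1(a) covers it for objectives in its reproducing kernel Hilbert space, but Theorem 1(b) does not.

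## References

1. Astudillo, R., Li, K., Tucker, M., Cheng, C.X., Ames, A.D., Yue, Y.: Preferential multi-objective Bayesian optimization. arXiv:2406.14699 (2024)
2. Bull, A.D.: Convergence rates of efficient global optimization algorithms. J. Mach. Learn. Res. **12**, 2879–2904 (2011)
3. Chen, Z., Mak, S., Wu, C.F.J.: A hierarchical expected improvement method for Bayesian optimization. arXiv:1911.07285 (2019)
4. Dupont, T., Scott, R.: Polynomial approximation of functions in Sobolev spaces. Math. Comput. **34**, 441–463 (1980)
5. Emmerich, M., Yang, K., Deutz, A., Wang, H., Fonseca, C.M.: A multicriteria generalization of Bayesian global optimization. In: Advances in Stochastic and Deterministic Global Optimization, pp. 229–242. Springer (2016)
6. Golovin, D., Zhang, Q.: Random hypervolume scalarizations for provable multi-objective black box optimization. arXiv:2006.04655 (2020)
7. Gutmann, H.-M.: A radial basis function method for global optimization. J. Global Optim. **19**, 201–227 (2001)
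8. Jones, D.R.: A taxonomy of global optimization methods based on response surfaces. J. Global Optim. **21**, 345–383 (2001)
9. Jones, D.R., Schonlau, M., Welch, W.J.: Efficient global optimization of expensive black-box functions. J. Global Optim. **13**, 455–492 (1998)
10. Liu, Y.: Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813
11. Locatelli, M.: Bayesian algorithms for one-dimensional global optimization. J. Global Optim. **10**, 57–76 (1997)
12. Mockus, J., Tiesis, V., Žilinskas, A.: The application of Bayesian methods for seeking the extremum. In: Towards Global Optimization, vol. 2, pp. 117–129. North-Holland, Amsterdam (1978)
13. Ponweiser, W., Wagner, T., Biermann, D., Vincze, M.: Multiobjective optimization on a limited budget of evaluations using model-assisted S-metric selection. In: Parallel Problem Solving from Nature, PPSN X, pp. 784–794. Springer (2008)
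14. Törn, A., Žilinskas, A.: Global Optimization. Springer (1989)
15. Vazquez, E., Bect, J.: Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. J. Stat. Plan. Inference **140**, 3088–3095 (2010)
16. Vazquez, E., Petit, S.: Preprint on simple regret rates of fixed-prior expected improvement (2026), Theorem 6.3, as quoted in [10]
17. Wang, H., Yang, K., Affenzeller, M.: Probability distribution of hypervolume improvement in bi-objective Bayesian optimization. arXiv:2205.05505 (2022)
18. Wang, J., Wang, H., Chiang, N.-Y., Mueller, J., Hartland, T., Petra, C.G.: On the cumulative regret of efficient global optimization. arXiv:2603.25311 (2026)
19. Wenzel, T., Santin, G., Haasdonk, B.: Analysis of target data-dependent greedy kernel algorithms: convergence rates for f-, f·P- and f/P-greedy. Constr. Approx. **57**, 45–74 (2023)
20. Yarotsky, D.: Examples of inconsistency in optimization by expected improvement. arXiv:1109.1320 (2011)
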